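# RoPE Distinguishes Both Positions and Tokens at Nearly the Optimal Cost, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically exact cost of distinguishing positions and tokens with Rotary Positional Embeddings (RoPE). A softmax head must attend to any requested position, and to any requested token, in a context of length $M$. Its cost is the product of its query and key norms. For almost every frequency ratio, we prove that the least cost is asymptotic to $\sqrt{P^2+T^2}$. Here $P$ is an explicit position cost that rises with the RoPE base, and $T$ is an explicit token cost that falls with it. With a well-chosen base, standard RoPE is asymptotically optimal among all frequency schedules. We also find the optimum over all positional mechanisms whose keys are arbitrary functions of token and position. When $\log M$ is at most one eighth of the head dimension, RoPE is asymptotically within $0.5\%$ of it. Two specialized heads lower the cost per head to $\max(P,T)$, and subexponentially many further heads lower it no more. The construction rests on a connection between RoPE and the dimension theory of self-similar measures.

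## 1 Introduction

RoPE (Su et al., 2021) is the usual way to give a Transformer access to word order. Du et al. (2026) identified four ways in which its attention scores become unreliable in long contexts: inversion and aliasing, of positions and of tokens. They found that changing the base exchanges one kind of failure for the other, and suggested that a different positional mechanism may be needed. Wu, Du and Peng (2026) extended the analysis to unequal amplitudes and derived a conditional limit on the context length.

These results leave the design question open. *How much of the conflict between positions and tokens is caused by RoPE, and how much would any replacement face?* An answer requires the best performance RoPE can reach, together with the best performance of its competitors.

We compute both. Success means that softmax concentrates on the requested item. The results allow arbitrary amplitudes and phases, and use no normal approximation.

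- **The trade-off has an exact form** (§3, §4). We give matching upper and lower bounds for positions, for tokens, and for both together, as functions of the base.
- **No frequency schedule beats the geometric one** (§5.1). Learned, rescaled and partially frozen frequencies gain nothing at leading order over tuning the base.
- **Replacing rotations gains very little** (§5.2). Consider any ratio of $\log M$ to head dimension up to that of eight million tokens in dimension 128. At such a ratio, no mechanism in our general class saves more than $0.5\%$ asymptotically.
- **Heads help through specialization, but not through redundancy** (§5.3).

## 2 Measuring the Cost of Attention

### 2.1 Background

We identify a head of dimension $d=2h$ with $\mathbb C^h$, equipped with the real inner product. Each complex coordinate is a *plane*. Tokens $x$ and distances $m$ both range over $[M]=\{0,\dots,M-1\}$. Logarithms are natural, and $L=\log M$.

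A **head** consists of keys $k(x,m)$, position queries $p_m$ and token queries $t_x$, all in $\mathbb C^h$. In a context $(c_m)_{m\in[M]}$, a query $q$ gives distance $m$ a weight proportional to $\exp\langle q,k(c_m,m)\rangle$. The softmax scale is absorbed into $q$. Fix $\gamma\in(0,1)$. There are two tasks.

- **Position task.** In every context, each $p_m$ gives weight at least $\gamma$ to distance $m$.
- **Token task.** In every context that lists each token once, each $t_x$ gives weight at least $\gamma$ to token $x$.

These are the attention-level forms of indexing and of needle retrieval. The tasks share their keys, as they must when keys are cached before the question is known. The **cost** of a head is
$$\Lambda=(\text{largest query norm})\cdot(\text{largest key norm}).$$
It bounds every score. For normalized queries and keys, it is the inverse temperature.

A head is **rotary** if $k(x,m)=R_mk_x$, where $R_m=\operatorname{diag}(e^{im\omega_n})_{n<h}$ and $\omega_n\in[-\pi,\pi]$. **Standard RoPE** with base $B$ has $\omega_n=\theta^n$, where $\theta=B^{-1/h}$. As in Du et al., the index
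$$\lambda=h\log_BM$$
separates the fast planes from the slow ones.

Let $I_j$ denote the modified Bessel functions, so that $e^{a\cos u}=\sum_{j\in\mathbb Z}I_j(a)e^{iju}$. Define
$$\psi(a)=a-\log I_0(a),$$
$$\chi(a)=\min_{0\le v<1}\big[a(1-v)-\log(1-v^2)\big]=a+1-\sqrt{1+a^2}+\log\frac{1+\sqrt{1+a^2}}2 .$$
Both are increasing, strictly concave bijections of $[0,\infty)$. They have slope $1$ at zero and grow logarithmically. Put
$$P(s,L)=s\,\psi^{-1}(L/s),\qquad T(s,L)=s\,\chi^{-1}(L/s).$$
For $L>0$, both decrease from $\infty$ to $L$ as $s$ goes from $0$ to $\infty$.

### 2.2 Key Insight: RoPE Attention as a Self-Similar Measure

Give each plane amplitude $a$, and align the query with a target position. Ignoring the cutoff $n<h$, a position at offset $u$ from the target has relative weight $e^{-aF(u)}$, where
$$F(u)=\sum_{n\ge0}(1-\cos u\theta^n).$$
If the angles were independent and uniform, each fast plane would multiply this weight by $e^{-\psi(a)}$ on average. Each additional fast plane also brings $1/\theta$ times as many positions into range. This suggests a threshold at $\psi(a)=\log(1/\theta)$.

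A central limit theorem cannot confirm this guess, because exponentially rare offsets dominate the softmax sum. We use instead that $e^{-aF}$ is the Fourier transform of the law of a series $\sum_nX_n\theta^n$ with independent integer digits. Such laws are self-similar, like Bernoulli convolutions.

**Theorem 1.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero such that, if $\theta\notin\mathcal E$ and $\psi(a)>\log(1/\theta)$, then*
$$\sum_{u\in\mathbb Z}e^{-aF(u)}<\infty .$$
*For every $\theta$, the sum diverges if $\psi(a)<\log(1/\theta)$.*

The proof, in Appendix B, uses a theorem of Shmerkin (2019).

**Organization.** Sections 3 and 4 treat one standard RoPE head, and §5 treats the alternatives. In Theorems 2, 3 and 6 we fix $\theta,\rho\in(0,1)$ and let
$$h\to\infty,\qquad B=\theta^{-h},\qquad \lambda/h\to\rho. \tag{1}$$
Thus $M=B^{\rho+o(1)}$. The symbol $\sim$ means that a ratio tends to $1$.

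## 3 RoPE Distinguishes Positions at an Exact Cost

**Theorem 2.** *In regime (1) with $\theta\notin\mathcal E$, the least cost at which standard RoPE solves the position task is $\sim P(\lambda,L)$. For every algebraic $\theta$, there is $c>0$ such that the least cost eventually exceeds $(1+c)P(\lambda,L)$.*

See Appendix C for the proof.

The second statement shows that the exceptional set is necessarily dense. It does not exclude integer bases. Rounding $B$ changes each score by $O(\Lambda M/B)=o(1)$, which does not affect our constructions.

The constructed head gives its target weight $1-o(1)$. It therefore still succeeds if every score is rounded to an integer. The scores then take $O(\log M)$ values, so almost every distance has an aliasing partner in the sense of Du et al. Pervasive aliasing is thus compatible with correct indexing at optimal cost.

## 4 RoPE Distinguishes Tokens, and the Two Costs Add in Squares

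Define
$$\Phi(s)=\sqrt{P(s,L)^2+T(h-s,L)^2}.$$

**Theorem 3.** *In regime (1), the least cost at which standard RoPE solves the token task is $\sim T(h-\lambda,L)$. If $\theta\notin\mathcal E$, the least cost at which it solves both tasks is $\sim\Phi(\lambda)$.*

See Appendix C for the proof.

At leading order, fast planes contribute nothing to the token task, and slow planes contribute nothing to the position task. The two groups share the norm of the key, which explains the sum of squares. Raising $B$ moves planes from the fast group to the slow one, as Table 1 shows.

*Table 1. The asymptotic formulas evaluated at $h=64$ and $M=2^{17}$.*

| $B$ | $\lambda$ | Position cost | Token cost | Joint cost |
|---|---|---|---|---|
| $5\cdot10^5$ | 57.5 | 12.5 | 25.7 | 28.6 |
| $10^7$ | 46.8 | 12.6 | 14.7 | 19.4 |
| $M^2$ | 32.0 | 13.1 | 13.1 | 18.5 |
| $10^{20}$ | 16.4 | 15.1 | 12.6 | 19.7 |

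> **Takeaways.** A larger base makes positions more expensive and tokens cheaper, by amounts that can be computed. Above the cost $\Phi(\lambda)$, one head can solve both tasks with weight tending to $1$. Below it, no head solves both at any fixed level $\gamma$.

## 5 How Do Other Schedules, Other Mechanisms and Multiple Heads Compare?

### 5.1 Other frequency schedules

**Theorem 4.** *Let $M\to\infty$ with $L=O(h)$. The least cost of solving both tasks, over all rotary heads with arbitrary frequencies, is*
$$\sim\Phi^*:=\min_{0<s<h}\Phi(s).$$
*Standard RoPE with a suitable base attains this asymptotic cost.*

See Appendix C.4 for the proof. The regime includes contexts of polynomial length and of exponential length.

### 5.2 Other positional mechanisms

Now let $k(x,m)$ be arbitrary. This covers learned absolute embeddings, relative embedding tables, decaying rotations, and nonlinear combinations of token and position. An additive bias is covered as a coordinate whose size counts toward the cost.

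**Theorem 5.** *If $M\ge3$, every head of cost $\Lambda$ that solves both tasks satisfies*
$$M\le2+\frac4\gamma\exp\left[\frac h2\,\chi\!\left(\frac\Lambda h\sqrt{\frac{2M}{M-2}}\right)\right]. \tag{2}$$
*As $M\to\infty$ with $L=O(h)$, the least cost over all heads is $\sim\sqrt2\,T(h/2,L)$. Moreover, if $L\le h/4$, then*
$$\Phi^*\le\Phi(h/2)\le1.005\cdot\sqrt2\,T(h/2,L). \tag{3}$$

See Appendix D for the proof. The choice $\lambda=h/2$ in (3) corresponds to the base $B=M^2$.

Inequality (2) is informative at practical sizes. Take $d=128$, queries and keys of unit root mean square, and the usual $1/\sqrt d$ scale, so that $\Lambda=\sqrt{128}$. Then no head solves both tasks with $\gamma=1/2$ once $M\ge15{,}000$.

### 5.3 Multiple heads

Du et al. discuss whether redundancy among heads protects against the failures of a single head. We use a generous notion of redundancy. A layer of $H$ heads solves a task if, for every request and every admissible context, *at least one* head gives the target weight at least $\gamma$. The successful head may depend on both the request and the context.

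**Theorem 6.** *In regime (1), let $\theta\notin\mathcal E$ and $2\le H\le e^{o(h)}$. The least bound on the cost per head at which $H$ standard RoPE heads solve both tasks is*
$$\sim\max\{P(\lambda,L),\,T(h-\lambda,L)\}.$$

See Appendix E for the proof. One position head and one token head already attain this value.

## 6 Conclusion and Discussion

The trade-off identified by Du et al. survives the softmax, and Theorem 3 gives its exact form. For the two tasks studied here, and for $\log M\le d/8$, almost all of the optimized cost would remain if RoPE were replaced. Substantially longer contexts then require a better base, a larger score range, wider or specialized heads, or keys and queries that depend on the context.

## Limitations

**Asymptotics.** Inequality (2) and Proposition C.1 hold at finite sizes. The RoPE construction has no explicit convergence rate, so it does not certify a particular base at $h=64$.

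**Depth.** Our keys depend only on token and position, and our queries only on the request. Later layers and data-dependent encodings can violate this. For a head of that kind that can select each of $M$ cached keys, Lemma A.1 gives only the weaker bound $\Lambda\ge T(h,\log\gamma M)$.

**Training.** We prove that optimal heads exist. We do not show that training finds them.

## A Three Lemmas on Softmax Sums

We interpret $s\psi(A/s)$ and $s\chi(A/s)$ as zero when $s=0$.

**Lemma A.1.** *Let $(q_i,k_i)_{i=1}^N$ be pairs of vectors in $\mathbb C^s$. Let $\sigma_q$ and $\sigma_k$ be the root-mean-square distances of the two families from their centroids. If $\sigma_q\sigma_k\le A$, then*
$$\frac1{N^2}\sum_{i,j}e^{-\frac12\langle q_i-q_j,\,k_i-k_j\rangle}\ge e^{-s\chi(A/s)}.$$
*In particular, if $\sum_je^{\langle q_i,k_j-k_i\rangle}\le Z$ for every $i$, then $s\chi(A/s)\ge\log(N/Z)$.*

*Proof.* The inequality is immediate if $\sigma_q\sigma_k=0$. Otherwise, center both families and rescale them by reciprocal factors so that each has mean square at most $A$. Then $z_i=(q_i+k_i)/2$ has mean square at most $A$, and
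$$\langle q_i-q_j,k_i-k_j\rangle\le|z_i-z_j|^2.$$

On $\mathbb R^{2s}$, let $g(y)=\frac1N\sum_ie^{-|y-z_i|^2}$ and $\varphi(y)=e^{-w|y|^2}$, where $w>0$. Gaussian integration and Jensen's inequality give
$$\int g^2=\Big(\frac\pi2\Big)^s\frac1{N^2}\sum_{i,j}e^{-|z_i-z_j|^2/2},\qquad\int\varphi^2=\Big(\frac\pi{2w}\Big)^s,\qquad\int g\varphi\ge\Big(\frac\pi{1+w}\Big)^se^{-\frac{wA}{1+w}}.$$
Take $w=(1-v)/(1+v)$ with $0\le v<1$. Cauchy–Schwarz yields
$$\frac1{N^2}\sum_{i,j}e^{-|z_i-z_j|^2/2}\ge(1-v^2)^se^{-A(1-v)}.$$
Optimizing $v$ proves the first claim. The second follows by applying AM–GM to the $(i,j)$ and $(j,i)$ terms. ∎

**Lemma A.2.** *Fix $\eta>0$. Let $M\to\infty$ with $L=O(s)$, and put $A=(1+\eta)T(s,L)$. There are unit vectors $(z_x)_{x\in[M]}$ in $\mathbb C^s$ such that*
$$\max_x\sum_{y\ne x}e^{A(\langle z_x,z_y\rangle-1)}\to0.$$

*Proof.* We have $T(s,L)\sim L$ when $s\ge L^2$. After reducing $\eta$ and passing to a subspace, we may therefore assume $s\le\lceil L^2\rceil$.

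Put $s'=s-3/2$. The inner product of two independent uniform unit vectors has density at most $\sqrt s\,(1-v^2)^{s'}$ on $[-1,1]$. For random vectors, each summand thus has expectation at most $\mu=2\sqrt s\,e^{-s'\chi(A/s')}$.

Some choice of $2M$ vectors has average row sum at most $2M\mu$. Keep the $M$ vectors with the smallest row sums, each of which is at most $4M\mu$. Since $L/s$ is bounded, eventually $s'\chi(A/s')\ge(1+c)L$ for some $c>0$. Hence $M\mu\to0$. ∎

**Lemma A.3.** *Let $\omega_1,\dots,\omega_s$ be real, let $a_n\ge0$ with $\sum a_n\le A$, and let $U\ge1$ be an integer. Then*
$$\sum_{|u|<U}e^{-\sum_na_n(1-\cos u\omega_n)}\ \ge\ U\sum_{\substack{c\in\mathbb Z^s\\c\cdot\omega=0}}\prod_ne^{-a_n}I_{c_n}(a_n)\ \ge\ Ue^{-s\psi(A/s)}.$$

*Proof.* Insert the weights $1-|u|/U\le1$ and expand each factor in its Fourier series. All Fourier coefficients are nonnegative. The Fejér kernel $\sum_{|u|<U}(1-|u|/U)e^{iu\xi}$ is nonnegative and equals $U$ at $\xi=0$. This gives the first inequality. For the second, keep the term $c=0$ and use the concavity of $\psi$. ∎

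## B RoPE Attention Has a Sharp Summability Threshold

We use the following case of Theorem 1.11 of Shmerkin (2019), with a one-point base system and $q=2$.

**Theorem (Shmerkin).** *Let $X_0,X_1,\dots$ be independent with a common finitely supported, nondegenerate law $\Delta$. Let $\nu$ be the law of $\sum X_i\theta^i$. Suppose that, for some $\delta>0$ and infinitely many $n$, distinct digit sequences give sums $\sum_{i<n}x_i\theta^i$ at distance at least $\delta^n$. Then, with $J$ ranging over the dyadic intervals of length $2^{-j}$,*
$$\lim_{j\to\infty}-\frac1j\log_2\sum_J\nu(J)^2=\min\left\{1,\frac{\log\sum_x\Delta(x)^2}{\log\theta}\right\}.$$

The next two lemmas are known. The first is a case of a result of Hochman (2014), and the second is the argument of Erdős (1940) and Kahane (1971). We prove the forms we need, and let $\mathcal E$ be the union of their exceptional sets.

**Lemma B.1.** *For $\theta$ outside a set of dimension zero, and every integer $K\ge1$, there is $\delta>0$ with the following property. For all large $n$, every nonzero integer polynomial $Q$ of degree less than $n$, with coefficients bounded by $K$, satisfies $|Q(\theta)|\ge\delta^n$.*

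*Proof.* Fix $K$ and restrict $\theta$ to $[\tau,1-\tau]$. Write $Q=z^jQ_1$ with $|Q_1(0)|\ge1$. In the unit disc, $|Q_1(z)|\le K/(1-|z|)$. By Jensen's formula, $Q_1$ has at most $\kappa=\kappa(K,\tau)$ zeros $z_i$ in the disc $|z|\le1-\tau/2$.

The function $G=Q_1/\prod(z-z_i)$ has no zeros in that disc, and $|G(0)|\ge1$. It is bounded there by a constant, by the maximum principle on $|z|\le1-\tau/4$. Harnack's inequality then gives $|G|\ge c(K,\tau)>0$ on $|z|\le1-\tau$.

For $\delta<\tau$ and large $n$, the inequality $|Q(\theta)|<\delta^n$ therefore puts $\theta$ within $C(\delta/\tau)^{n/\kappa}$ of one of at most $\kappa(2K+1)^n$ points. The set where this happens for infinitely many $n$ has dimension at most $\kappa\log(2K+1)/\log(\tau/\delta)$. Intersect over $\delta\to0$, and take a countable union over $K$ and $\tau$. ∎

**Lemma B.2.** *For $\theta$ outside a set of dimension zero, $\liminf_{u\to\infty}F(u)/\log u>0$, where $u$ ranges over the reals.*

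*Proof.* Restrict $\beta=1/\theta$ to $[\beta_0,\beta_1]\subset(1,\infty)$. Write $u=2\pi\xi\beta^N$ with $1\le\xi<\beta$. For $0\le j\le N$, write $\xi\beta^j=K_j+\varepsilon_j$, with $K_j$ an integer and $|\varepsilon_j|\le1/2$. Then $F(u)\ge8\sum_j\varepsilon_j^2$.

The identity $K_{j+1}-\beta K_j=\beta\varepsilon_j-\varepsilon_{j+1}$ gives
$$\Big|K_{j+2}-\frac{K_{j+1}^2}{K_j}\Big|\le C\max_{j\le i\le j+2}|\varepsilon_i|,\qquad\Big|\beta-\frac{K_N}{K_{N-1}}\Big|\le C\beta_0^{-N}.$$
Given $K_j$ and $K_{j+1}$, there are thus boundedly many choices of $K_{j+2}$. There is at most one choice when the first right-hand side is below $1/2$. If $F(u)\le\delta N$, this holds for all but $O(\delta N)$ indices.

There are boundedly many initial pairs $(K_0,K_1)$. So the number of possible sequences is $O(e^{\eta N})$, where $\eta\to0$ as $\delta\to0$. Each sequence confines $\beta$ to an interval of length $O(\beta_0^{-N})$. If the liminf is zero, then for every $\delta$ the number $\beta$ lies in such an interval for infinitely many $N$. These $\beta$ form a set of dimension at most $\eta/\log\beta_0$. Let $\delta\to0$, and exhaust $(1,\infty)$ by countably many intervals. ∎

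**Proof of Theorem 1.** Let $\theta\notin\mathcal E$. Choose $b<b'<a$ with $\psi(b)>\log(1/\theta)$. For a large integer $K$, let $\Delta$ be the law of a $K$-step lazy random walk with characteristic function
$$\widehat\Delta(u)=\Big(1-\frac b{2K}(1-\cos u)\Big)^K.$$
For $K$ large enough and all $u$,
$$e^{-b'(1-\cos u)}\le\widehat\Delta(u)^2\le e^{-b(1-\cos u)}.$$
The upper bound and Parseval's identity give $\sum_x\Delta(x)^2\le e^{-\psi(b)}<\theta$. Lemma B.1, with coefficient bound $2K$, supplies the separation hypothesis. Shmerkin's theorem therefore gives $\sum_J\nu(J)^2=2^{-j+o(j)}$.

The lower bound gives $e^{-b'F}\le|\widehat\nu|^2$. Hence
$$\int_0^{2^j}e^{-b'F}\le e\int_{\mathbb R}e^{-u^2/4^j}|\widehat\nu(u)|^2\,du=e\sqrt\pi\,2^j\iint e^{-4^j(x-y)^2/4}\,d\nu(x)\,d\nu(y).$$
Split the double integral into pairs of dyadic intervals $J,J'$ and use $2\nu(J)\nu(J')\le\nu(J)^2+\nu(J')^2$. The right side is then at most $C2^j\sum_J\nu(J)^2=2^{o(j)}$.

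By Lemma B.2, $e^{-(a-b')F(u)}\le u^{-c}$ for some $c>0$ and all large $u$. Thus $\int_{2^{j-1}}^{2^j}e^{-aF}\le2^{-cj+o(j)}$, and $e^{-aF}$ is integrable. Since $F$ is even and $|F'|\le1/(1-\theta)$, the sum over the integers converges too.

For divergence, apply Lemma A.3 to the planes $n<s$ with $U=\lceil\theta^{-s}\rceil$. The other planes contribute $O(1)$ to $F(u)$ when $|u|<U$. The sum is therefore at least $c\,\theta^{-s}e^{-s\psi(a)}$, which tends to infinity. ∎

## C The Cost of Rotary Heads

We will use the elementary bound
$$\Big|\frac1M\sum_{m\in[M]}e^{im\omega}\Big|\le\frac\pi{M|\omega|},\qquad0<|\omega|\le\pi. \tag{4}$$

### C.1 A lower bound for every schedule

**Proposition C.1.** *Consider a rotary head of cost at most $\Lambda$, where $\Lambda\ge1$. Call a plane fast if $|\omega_n|>\Lambda/M$, and let $s$ be the number of fast planes. Suppose $L':=\log(\gamma M/\Lambda^2)-7>0$. Then:*

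- *the position task requires $\Lambda\ge P(s,L')$;*
- *the token task requires $\Lambda\ge T(h-s,L')$;*
- *both together require $\Lambda^2\ge P(s,L')^2+T(h-s,L')^2$.*

*Proof.* Normalize so that keys have norm at most $1$ and queries have norm at most $\Lambda$. Let $\alpha_F^2$ and $\alpha_S^2$ be the averages over $x$ of the squared norms of the fast and slow parts of $k_x$. Then $\alpha_F^2+\alpha_S^2\le1$. It suffices to show that the two tasks imply, respectively,
$$\Lambda\alpha_F\ge P(s,L'),\qquad\Lambda\alpha_S\ge T(h-s,L').$$

Take a uniformly random ordering of the tokens. The reciprocal of the target's weight is a sum of exponentials of score differences, and it is at most $1/\gamma$. By Jensen's inequality, this bound persists when each difference is replaced by its expectation.

*Positions.* Let $\bar k$ be the mean of the $k_x$, and take $m=\lfloor M/2\rfloor$. The expected score at offset $u$ is
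$$S(u)=\langle p_m,R_{m+u}\bar k\rangle=\sum_na_n\cos(u\omega_n+\phi_n),\qquad a_n\ge0.$$
Cauchy–Schwarz gives $\sum_na_n\le\Lambda$ and $\sum_{\rm fast}a_n\le\Lambda\alpha_F$. We know that $\sum_{|u|<M/2}e^{S(u)-S(0)}\le1/\gamma$. Also,
$$\frac{S(u)+S(-u)}2-S(0)=-\sum_na_n\cos\phi_n\,(1-\cos u\omega_n)\ge-\sum_na_n(1-\cos u\omega_n).$$
Put $U=\lceil M/(2\Lambda^2)\rceil$. For integers $|u|<U$, the slow planes contribute at most $\frac\Lambda2(u\Lambda/M)^2\le1/8$ to the last sum. Applying AM–GM to the offsets $\pm u$ gives
$$\sum_{|u|<U}e^{-\sum_{\rm fast}a_n(1-\cos u\omega_n)}\le e^{1/8}/\gamma. \tag{5}$$
Lemma A.3 now yields $s\psi(\Lambda\alpha_F/s)\ge L'$.

*Tokens.* Let $\bar R=\frac1M\sum_mR_m$. For every $x$,
$$\sum_ye^{\langle t_x,\bar R(k_y-k_x)\rangle}\le1/\gamma.$$
By (4), the fast entries of $\bar R$ have modulus at most $\pi/\Lambda$. Deleting the fast planes thus changes each exponent by at most $2\pi$. Apply Lemma A.1 to the slow parts of $t_x$ and $\bar Rk_x$, with $A=\Lambda\alpha_S$ and $Z=e^{2\pi}/\gamma$. This gives
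$$(h-s)\,\chi\big(\Lambda\alpha_S/(h-s)\big)\ge\log(\gamma M)-2\pi\ge L'.\qquad∎$$

In regime (1), the claimed costs are $\Theta(h)$, so we may assume $\Lambda=O(h)$. Then $s=\lambda+O(\log h)$ and $L'=L-O(\log h)$. This proves the lower bounds in all three cost formulas of Theorems 2 and 3, for every $\theta$.

### C.2 The matching construction

Put $r=\log(1/\theta)=L/\lambda$ and $N=\lceil\lambda+\sqrt h\rceil$. The planes $n<N$ will carry positions, and the others will carry tokens. For $n\ge N$ we have $M\theta^n\le\theta^{\sqrt h}$.

Fix $a>\psi^{-1}(r)$ and $\eta>0$. Set $a_0=a+\sqrt h$, and $a_n=a$ for $0<n<N$. Let $A_P=\sum_{n<N}a_n$, and let $w=(\sqrt{a_n/A_P})_{n<N}$, a unit vector. Let $A_T=(1+\eta)T(h-N,L)$, and take vectors $z_x\in\mathbb C^{h-N}$ from Lemma A.2. Define
$$k_x=(A_Pw,\ A_Tz_x),\qquad p_m=R_m(w,0),\qquad t_x=(0,z_x).$$
The cost is $\sqrt{A_P^2+A_T^2}$.

*Tokens.* Uniformly in $x,y,m$,
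$$\langle t_x,R_mk_y\rangle=A_T\langle z_x,z_y\rangle+O(h\theta^{\sqrt h}).$$
The error is $o(1)$. By Lemma A.2, the target has weight $1-o(1)$ in every ordering.

*Positions.* For every token $y$, we have $\langle p_m,R_{m+u}k_y\rangle=\sum_{n<N}a_n\cos u\theta^n$. For $|u|<M$, the planes $n\ge N$ contribute $o(1)$ to $F(u)$. The total weight of the wrong positions, divided by the weight of the target, is therefore at most
$$(1+o(1))\sum_{u\in\mathbb Z\setminus\{0\}}e^{-\sqrt h\,(1-\cos u)}\,e^{-aF(u)}.$$
Because $\pi$ is irrational, $1-\cos u>0$ for every nonzero integer $u$. So each term tends to zero. For $\theta\notin\mathcal E$, Theorem 1 and dominated convergence show that the sum tends to zero.

Finally, $A_P\sim a\lambda$ and $A_T\sim(1+\eta)T(h-\lambda,L)$. Let $a\downarrow\psi^{-1}(r)$ and $\eta\downarrow0$. For a single task, set the unused block of the key to zero. This proves the upper bounds in Theorems 2 and 3. ∎

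### C.3 Algebraic ratios

Suppose $\sum_{i<D}c_i\theta^i=0$, where the $c_i$ are integers and not all zero. Let $\ell$ be the tangent line to $\psi$ at $a^*=\psi^{-1}(r)$. On $[0,\infty)^D$, consider the function
$$\sum_{i<D}\big(\ell(a_i)-\psi(a_i)\big)+\log\Big(1+\prod_{i<D}\frac{I_{c_i}(a_i)}{I_0(a_i)}\Big).$$
Both terms are continuous and nonnegative. The first tends to infinity at infinity and vanishes only at $(a^*,\dots,a^*)$, where the second is positive. So the function is bounded below by some $\delta>0$.

Assume again that $\Lambda=O(h)$. Form $\lfloor s/D\rfloor$ disjoint blocks of $D$ consecutive fast planes. Placing either $0$ or $(c_i)$ on each block gives an integer relation among the frequencies. Keep all these relations in the first inequality of Lemma A.3. With (5), this gives
$$\log U-O(1)\le\sum_{\rm fast}\ell(a_n)-\delta\lfloor s/D\rfloor\le s\,\ell(\Lambda/s)-\delta\lfloor s/D\rfloor.$$
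Here $s\sim\lambda$ and $\log U\sim r\lambda$. Thus $\ell(\Lambda/s)\ge\ell(a^*)+\delta/D-o(1)$. Since $\ell$ is increasing and $P(\lambda,L)=a^*\lambda$, this completes the proof of Theorem 2. ∎

### C.4 Proof of Theorem 4

By passing to subsequences, assume $L/h\to c\ge0$. We have $\Phi^*=\Theta(L)$, so for the lower bound we may assume $\Lambda=O(L)$. Then $L'\sim L$ in Proposition C.1.

*Case $c>0$.* The quantity $\Phi^*/h$ is a continuous function of $L/h$, so Proposition C.1 gives the lower bound. The limit of $\Phi(\rho h)/h$ has a minimizer $\rho^*\in(0,1)$. The complement of $\mathcal E$ is dense, so we can choose $\theta\notin\mathcal E$ with $c/\log(1/\theta)$ arbitrarily close to $\rho^*$. Theorem 3 gives the upper bound.

*Case $c=0$.* Here $\Phi^*\sim\sqrt2L$, and Proposition C.1 gives $\Lambda\ge\sqrt2L'$. For the upper bound, fix $\theta_0=e^{-r_0}\notin\mathcal E$. Put $h_0=\lceil2L/r_0\rceil$ and $j=\lfloor h/h_0\rfloor$. In standard RoPE with ratio $\theta_0^{1/j}$, the planes $0,j,\dots,(h_0-1)j$ form a standard RoPE with ratio $\theta_0$. By Theorem 3, these planes solve both tasks at cost
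$$\sim\frac L{r_0}\sqrt{\psi^{-1}(r_0)^2+\chi^{-1}(r_0)^2}.$$
The coefficient of $L$ tends to $\sqrt2$ as $r_0\to0$. ∎

## D The Cost of Arbitrary Mechanisms

We prove Theorem 5. The idea is that the queries $t_x+p_m$ separate about $M^2$ token–position pairs, while their spread is only about $\sqrt2\Lambda$. Some care is needed because these pairs never all occur in one context. Normalize the keys and queries as in C.1.

**Positions.** Put $b(m,m)=1$. For $m'\ne m$, put
$$b(m,m')=\max_{x,y}e^{\langle p_m,\,k(y,m')-k(x,m)\rangle}.$$
For fixed $m$, a single context attains all these maxima: place the lowest-scoring token at $m$ and the highest-scoring token at each other distance. Hence $\sum_{m'}b(m,m')\le1/\gamma$. It follows that the set
$$G=\Big\{m':\sum_mb(m,m')\le2/\gamma\Big\}$$
has at least $M/2$ elements.

**Tokens.** Fix $x$, and let $m_x$ minimize $\langle t_x,k(x,m)\rangle$ over $m$. For $y\ne x$ and $m'\ne m_x$, put
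$$W_x(y,m')=e^{\langle t_x,\,k(y,m')-k(x,m_x)\rangle}.$$
Every perfect matching of these tokens to these distances has total weight at most $1/\gamma-1$. By linear programming duality for bipartite matching (Egerváry's theorem), there are nonnegative numbers $\alpha_x(y)$ and $\beta_x(m')$, with total sum at most $1/\gamma-1$, such that
$$W_x(y,m')\le\alpha_x(y)+\beta_x(m').$$
Set also $\alpha_x(x)=1$ and $\beta_x(m_x)=1/\gamma$. The total sum is now at most $2/\gamma$.

**Pairs.** Let $\mathcal I=\{(x,m):m\in G,\ m\ne m_x\}$. Then
$$|\mathcal I|\ge M(|G|-1)\ge M(M-2)/2.$$
For $i=(x,m)$ and $j=(y,m')$ in $\mathcal I$, put $k_i=k(x,m)$ and $q_i=t_x+p_m$, and define
$$f_{ij}=\begin{cases}e^{\langle t_x,k_j-k_i\rangle}&y\ne x,\\1&y=x,\end{cases}\qquad g_{ij}=\begin{cases}e^{\langle p_m,k_j-k_i\rangle}&m'\ne m,\\1&m'=m.\end{cases}$$
By definition, $g_{ij}\le b(m,m')$. We also have $f_{ij}\le\alpha_x(y)+\beta_x(m')$, by three cases.

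- If $y=x$, this follows from $\alpha_x(x)=1$.
- If $y\ne x$ and $m'\ne m_x$, the choice of $m_x$ gives $f_{ij}\le W_x(y,m')$.
- If $y\ne x$ and $m'=m_x$, then $m'\ne m$. The two pairs occur together in some ordering, so $f_{ij}\le1/\gamma$.

Use the row sums of $b$ for the $\alpha$ terms, and its column sums on $G$ for the $\beta$ terms. This gives
$$\sum_{i,j}f_{ij}g_{ij}\le\sum_x\Big(\frac M\gamma\sum_y\alpha_x(y)+\frac{2M}\gamma\sum_{m'}\beta_x(m')\Big)\le\frac{4M^2}{\gamma^2}.$$
In every case, $f_{ij}g_{ij}f_{ji}g_{ji}=e^{-\langle q_i-q_j,k_i-k_j\rangle}$. By AM–GM,
$$\frac1{|\mathcal I|^2}\sum_{i,j}e^{-\frac12\langle q_i-q_j,k_i-k_j\rangle}\le\frac{16}{\gamma^2(M-2)^2}.$$

On the product set $[M]\times G$, the variances of $t_x$ and $p_m$ add, giving at most $2\Lambda^2$. Restricting to $\mathcal I$ multiplies this bound by at most $|G|/(|G|-1)\le M/(M-2)$. Lemma A.1 with $A=\Lambda\sqrt{2M/(M-2)}$ now proves (2).

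**Sharpness.** For large $M$, inequality (2) is equivalent to
$$\Lambda\ge\sqrt{2(1-2/M)}\ T\big(h/2,\ \log(\gamma(M-2)/4)\big),$$
and the right side is $\sim\sqrt2\,T(h/2,L)$. To attain it, apply Lemma A.2 with $s=\lfloor h/2\rfloor$. Set $k(x,m)=A(z_m,z_x)$, $p_m=(z_m,0)$ and $t_x=(0,z_x)$, and let $\eta\downarrow0$.

**Comparison with RoPE.** Put $a=\psi^{-1}(2L/h)$ and $b=\chi^{-1}(2L/h)$. Then
$$\frac{\Phi(h/2)}{\sqrt2\,T(h/2,L)}=\sqrt{\frac{1+a^2/b^2}2},$$
so we may assume $a\ge b$. The bound $I_0(x)\le e^{x^2/4}$ gives $\psi(x)\ge x-x^2/4$. Since $2L/h\le1/2$, it follows that $a\le2-\sqrt2<0.586$. Also,
$$1-\frac x2\le\chi'(x)=1-\frac x{1+\sqrt{1+x^2}}\le1-\frac x2+\frac{x^3}8.$$
Therefore
$$0.7(a-b)\le\chi(a)-\chi(b)=\chi(a)-\psi(a)\le a^4/32.$$
This gives $b/a>0.991$, which proves (3). ∎

## E Redundancy Across Heads

We first need a version of the lemma of Chang (2002) for RoPE frequencies. It says that a large set of positions can bias only a few fast planes.

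**Lemma E.1.** *Let $G\subset[M]$ have density at least $\delta$, and let $0<\varepsilon<1$. The number of $n\le\lambda$ with $|\mathbb E_{m\in G}e^{im\theta^n}|>\varepsilon$ is at most $C_\theta\,\varepsilon^{-2}\log(9/\delta)$.*

*Proof.* Choose an integer $D$ with $\theta^D\le1/10$. It suffices to count within one residue class modulo $D$. List the frequencies in question as $\xi_1<\dots<\xi_N$. Then $\xi_j\ge10^{j-1}/M$. Choose phases with $\mathbb E_G\cos(m\xi_j+\phi_j)>\varepsilon$, and let
$$\Pi(m)=\prod_j\Big(1+\frac\varepsilon2\cos(m\xi_j+\phi_j)\Big).$$
Expand $\Pi$ in exponentials. The terms whose largest index is $j$ have coefficients of total modulus at most $2^{j-1}$, and frequencies of modulus in $[\xi_j/2,\pi]$. By (4),
$$\mathbb E_{[M]}\Pi\le1+2\pi\sum_{j\ge1}5^{1-j}<9.$$
Since $\Pi>0$, we get $\mathbb E_G\log\Pi\le\log\mathbb E_G\Pi\le\log(9/\delta)$. On the other hand, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so $\mathbb E_G\log\Pi\ge N\varepsilon^2/4$. ∎

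**Proof of Theorem 6.** The two single-task heads of C.2 give the upper bound. For the lower bound, assume $1\le\Lambda=O(h)$ and normalize each head as in C.1.

For positions, take a constant context and request the middle position. Some head succeeds. The position argument of C.1, with that token's key in place of $\bar k$, gives $\Lambda\ge(1-o(1))P(\lambda,L)$.

For tokens, let $m(y)$ be the distance of token $y$ in a uniformly random ordering. Some head succeeds with probability at least $1/H$ over this ordering and a uniformly random target. Fix this head, and write $S_x(y,m)=\langle t_x,R_mk_y\rangle$.

*Step 1: favorable positions.* At least $M/(2H)$ targets $x$ have success probability at least $1/(2H)$. Call them good. Put $\delta=1/(2H(2\Lambda+2))=e^{-o(h)}$. For each good $x$ there is an integer $s_x$ such that, with probability at least $\delta$, the head succeeds and
$$s_x-1<S_x(x,m(x))\le s_x. \tag{6}$$
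The set $G_x=\{m:S_x(x,m)>s_x-1\}$ thus has density at least $\delta$. Put $\bar k_x=\mathbb E_{m\in G_x}R_mk_x$. Then $\langle t_x,\bar k_x\rangle\ge s_x-1$.

*Step 2: competitors.* Let $\tau(v)=\min(1,e^v)$. For good $x$, put
$$W=\sum_{y\ne x}\tau\big(S_x(y,m(y))-s_x\big).$$
On success together with (6), we have $W\le1/\gamma$. The summands lie in $[0,1]$. The joint law of two distances is at most $M/(M-1)$ times the product of their laws. Hence
$$\operatorname{Var}W\le\mathbb EW+\frac{(\mathbb EW)^2}{M-1}\le2\,\mathbb EW.$$
Since $\Pr(W\le1/\gamma)\ge\delta$, Chebyshev's inequality gives $\mathbb EW\le\max(2/\gamma,8/\delta)$.

Let $y\ne x$ be good. Scores lie in $[-\Lambda,\Lambda]$, so at least a fraction $1/(2\Lambda+1)$ of the $m\in G_y$ satisfy $S_x(y,m)\ge\langle t_x,\bar k_y\rangle-1$. Consequently,
$$\sum_{y\text{ good},\ y\ne x}\tau\big(\langle t_x,\bar k_y-\bar k_x\rangle\big)\le\frac{e^2(2\Lambda+1)}\delta\,\mathbb EW\le K,$$
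where $K=e^{o(h)}$ does not depend on $x$.

*Step 3: removing the truncation.* Join two good tokens if the argument of $\tau$ is positive in either direction. This graph has average degree at most $2K$. By Turán's theorem, it has an independent set $X$ of size at least $Me^{-o(h)}$. For every $x\in X$,
$$\sum_{y\in X}e^{\langle t_x,\bar k_y-\bar k_x\rangle}\le K+1. \tag{7}$$

*Step 4: removing the fast planes.* Fix $\varepsilon\in(0,1)$. Let $J_x$ be the set of planes counted in Lemma E.1 for $G_x$. Then $|J_x|=o(h)$ uniformly in $x$, so there are only $e^{o(h)}$ possible sets. Shrink $X$ so that all its members share one set $J$. It still has size at least $Me^{-o(h)}$.

Delete the planes $n\le\lambda$ outside $J$. This moves each $\bar k_x$ by at most $\varepsilon$, and each exponent in (7) by at most $2\varepsilon\Lambda$. There remain $s=h-\lambda+o(h)$ planes. Lemma A.1 gives
$$s\,\chi(\Lambda/s)\ge L-2\varepsilon\Lambda-o(h).$$
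Letting $h\to\infty$ and then $\varepsilon\to0$ proves $\Lambda\ge(1-o(1))T(h-\lambda,L)$. ∎

## F Related Works

**Failure modes of RoPE.** The two objectives and their trade-off through the base come from Du et al. (2026). The closest later result is that of Wu, Du and Peng (2026). They bound the context length for one fixed score margin, under calibration conditions on a Gaussian approximation. Both papers study individual score comparisons, so their findings are consistent with our results on softmax weights. Liu (2026) bounds the base through aliasing and precision. Zilberman and Rosset (2026) study score moments as the window tends to infinity. We know of no earlier matching bounds for the joint problem, and of no earlier proof that the geometric schedule is optimal for it.

**Roles of the frequencies.** Barbero et al. (2024) observed that fast planes serve positions and slow planes serve content, and they built offset heads by rotating the query. Our construction uses both ideas. Jerad et al. (2026) study the range of offset heads at finite precision. Wu, Liu and Jadbabaie (2026) analyze the range and resolution of individual frequencies.

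**Attention scale and coding.** Chen et al. (2025) and Bruno et al. (2026) find critical attention scales for model families of keys. Lucibello and Mézard (2023) compute capacities of exponential associative memories with random patterns. The function $\chi$ is the classical cutoff rate of the Gaussian channel (Shannon, 1959; Gallager, 1968), and $\psi$ is its analogue for phase modulation. Lemma A.2 and the Gaussian energy bound inside Lemma A.1 are forms of this classical theory. The change of variables in Lemma A.1 is Minty's. Treating a bank of phases as an error-correcting code is familiar from grid cells (Sreenivasan and Fiete, 2011).

**Self-similar measures.** Combining full dimension with Erdős–Kahane decay is an idea of Shmerkin (2014). In Theorem 1, the amplitude can be split continuously between these two roles, so nothing is lost in the threshold. Aistleitner et al. (2023) showed that exponential moments of lacunary sums depend on arithmetic relations among the frequencies. Appendix C.3 is an instance of that effect.
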